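# A short proof of asymptotic normality when treatment data are absent in a target study

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial may record a treatment but not the long-term outcome, while a study of the target population records the outcome but not the treatment. Wen and Sarvet (2025) identify the counterfactual mean outcome in this setting and show that a targeted maximum likelihood estimator of it is asymptotically normal. We give a short proof of their limit theorem, together with the identification result on which it rests. The three weights in the estimator all convert the observed law into the same counterfactual law. Under that law the three residuals add up to the centred outcome, whatever regressions have been fitted. This yields the second-order bias in two equalities, with no recursion and no expansion in the six nuisance functions. We also show that two conventions implicit in the original statement cannot be dropped.

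## 1. Introduction

Decisions about a new treatment often depend on outcomes that occur after its trial has ended. Suppose the treatment acts through an exposure that is recorded both in the trial and in an observational study. The two sources can then be combined to estimate its long-term effect.

Wen and Sarvet (2025), henceforth WS, propose a targeted maximum likelihood estimator (TMLE) for this purpose. Their main inferential result, Theorem 4, states that it is asymptotically normal, with the variance of the efficient influence function, when six products of nuisance errors are small. The estimand is identified by their Theorem 1.

We prove both results using one probability law, that of the counterfactual data in the target population. Besides elementary probability and the classical limit theorems, the proof uses only the standard equicontinuity lemma for Donsker classes. WS place their technical arguments in web appendices, which we have not seen and do not use.

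**1.1 Related literature.** The identifying formula is closely related to the surrogate index of Athey et al. (2019), whose semiparametric theory is developed by Chen and Ritzwoller (2023). Liu and Ghassami (2026) allow direct effects in the same two-source design by adding an instrument. The estimator combines sequential regression (Bang and Robins, 2005) with targeting (van der Laan and Rubin, 2006). Balkus et al. (2026) construct such estimators for general nested functionals.

The substantive step in any limit theorem of this kind is to write the bias as a sum of products of errors. For longitudinal data, see Rotnitzky et al. (2017), Luedtke et al. (2017) and Díaz et al. (2023). The last of these applies a conditional error decomposition recursively.

The closest earlier work, and the simplest route we know, is Chernozhukov et al. (2026). They construct Riesz representers, each defined from the previous one, and obtain a mixed bias formula (their Lemma 1). They then transfer errors between samples by a mean-square continuity condition. Their inference concerns a sample-split estimator with bounded conditional variances, so it does not directly give the theorem of WS.

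Our identity (7) is a special case of their formula, and we do not claim it as new. What we simplify is the route to it and from it to the theorem. Each weight is compared directly with one common law, so no recursive representers or general mixed bias lemma are needed. An exact centring then removes the need to expand the estimated sampling fraction. Telescoping residuals under a target law is a familiar device in doubly robust off-policy evaluation (Jiang and Li, 2016; Kallus and Uehara, 2020), and we borrow it from there. The empirical process step is standard.

**1.2 Organization of the paper.** Section 2 sets out the data and the estimand. Sections 3 and 4 state the identification and limit theorems, and Section 5 discusses the argument. Appendices A and B contain the complete proofs. Appendix C contains two counterexamples, on which the proofs do not depend.

## 2. Data structure

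**2.1 Notation.** Let $S=1$ indicate the trial and $S=0$ the target study. Write $L$ for covariates, $A$ for treatment, $M$ for the post-treatment exposure and $Y$ for the outcome. As in WS, $L$, $A$ and $M$ are discrete. The $n$ observations are independent draws from a law $P$, which WS call the biased sampling law. Put $\pi=P(S=0)\in(0,1)$ and $\gamma=1/\pi$.

We write $Pu=\int u\,dP$, holding any estimates inside $u$ fixed. The sample mean is $\mathbb P_n$, the empirical process is $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|$ is the $L_2(P)$ norm.

**2.2 Target estimand.** Let $M^b$ and $Y^b$ be the exposure and outcome under treatment level $b$. Fix a level $a$, and take $Y$ and $Y^a$ to be integrable given $S=0$. The estimand is
$$\Psi^a=E(Y^a\mid S=0).$$

## 3. Identification

**3.1 Identifying assumptions.** The following are Assumptions 1–6 of WS, with their graphical notation written out.

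**Assumption 1 (Consistency).** For every $b$, $A=b$ implies $M^b=M$ and $Y^b=Y$.

**Assumption 2 (No direct effect or unmediated confounding in $S=0$).** The law of $Y^b$ given $(M^b=m,L=l,A=b',S=0)$ depends on neither $b$ nor $b'$.

**Assumption 3 (Exchangeability in $S=1$).** $M^a\perp\!\!\!\perp A\mid(L,S=1)$.

**Assumption 4 (Source irrelevance).** $M^a\perp\!\!\!\perp S\mid L$.

**Assumption 5 (Positivity).** Whenever $p(l\mid S=0)>0$:

(i) $p(l\mid S=1)>0$ and $p(a\mid l,S=1)>0$;

(ii) $p(m\mid l,a,S=1)>0$ implies $p(m\mid l,S=0)>0$.

**Assumption 6 (Partial observation).** We observe $(L,A,M)$ when $S=1$ and $(L,M,Y)$ when $S=0$.

By Assumptions 5 and 6, the observed data determine the probability law
$$Q(l,m,dy)=p(l\mid S=0)\;p(m\mid l,a,S=1)\;P(dy\mid m,l,S=0).$$

**Theorem 1 (WS, Theorem 1).** *Under Assumptions 1–6, $Q$ is the law of $(L,M^a,Y^a)$ given $S=0$. In particular,*
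$$\Psi^a=QY=\sum_{m,l}E(Y\mid m,l,S=0)\,p(m\mid l,a,S=1)\,p(l\mid S=0).\tag{1}$$

The proof is in Appendix A. It does not require anyone in the target study to receive level $a$.

## 4. Efficient estimation

The nuisance functions are the probabilities
$$e=P(A=a\mid L,S=1),\qquad f=P(A=a\mid M,L,S=1),$$
$$g_s=p(M\mid L,S=s),\qquad h_s=P(S=s\mid L),$$
and the regressions
$$T_1=E(Y\mid L,M,S=0),\qquad T_2=E(T_1\mid L,A=a,S=1).$$
Each is viewed as a function of $(L,M)$ or of $L$, defined in both sources. Set
$$W_1=(1-S)\frac{f\,g_1}{e\,g_0},\qquad W_2=S\,I(A=a)\frac{h_0}{e\,h_1},\qquad W_3=1-S,$$
and
$$H=\gamma\{W_1(Y-T_1)+W_2(T_1-T_2)+W_3T_2\}.$$
The efficient influence function displayed in equation (4) of WS is then
$$\varphi^{\mathrm{eff}}=H-\gamma\Psi^a(1-S).\tag{2}$$

**4.1 The targeted maximum likelihood estimator.** The algorithm of WS has four steps.

1. Estimate the probabilities $e,f,g_s,h_s$ and form $\hat W_1,\hat W_2$. Put $\hat W_3=W_3$ and $\hat\gamma=1/\mathbb P_n(1-S)$.
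2. Fit $T_1$. Shift its intercept on the link scale so that the updated fit $\hat T_1$ solves $\mathbb P_n\{\hat W_1(Y-\hat T_1)\}=0$.
3. Fit $T_2$ with $\hat T_1$ as the response. Shift its intercept so that the updated fit $\hat T_2$ solves $\mathbb P_n\{\hat W_2(\hat T_1-\hat T_2)\}=0$.
4. Let $\hat\Psi^a$ be the mean of $\hat T_2$ in the target sample.

Let $\hat H$ be $H$ evaluated at these estimates, and $H^*$ be $H$ evaluated at their limits. Steps 2–4 give
$$\hat\Psi^a=\mathbb P_n\hat H.\tag{3}$$

**Remark 1.** We have aligned two notational points in WS with their equation (4) and with (3). The constant $\gamma$ is the reciprocal of $P(S=0)$, where they print $P(S=1)$. The second weight carries the factor $I(A=a)$, both in $H$ and in the targeting step.

**4.1.1 Asymptotic properties.** The regressions and their estimates are taken to lie in $L_2(P)$, the space in which their errors are measured. We also use the customary uniform form of positivity.

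**Assumption 7 (Uniform positivity).** For some $\epsilon>0$, the functions $e,h_1,g_0,g_1$ are at least $\epsilon$, $P$-almost surely. With probability tending to one, so are $\hat e,\hat h_1,\hat g_0$.

Write $\Delta_j=\|\hat T_j-T_j\|$ for $j=1,2$, and
$$\Delta_e=\|\hat e-e\|,\quad\Delta_f=\|\hat f-f\|,\quad\Delta_g=\|\hat g_S-g_S\|,\quad\Delta_h=\|\hat h_1-h_1\|.$$

**Theorem 2 (WS, Theorem 4).** *Under Assumptions 1–7, suppose that:*

*(i) $H^*$ and, with probability tending to one, $\hat H$ belong to a fixed $P$-Donsker class;*

*(ii) $\|\hat H-H^*\|=o_p(1)$;*

*(iii) $\|H^*\|<\infty$;*

*(iv) $\rho_n:=\Delta_1(\Delta_e+\Delta_f+\Delta_g+\Delta_h)+\Delta_2(\Delta_e+\Delta_h)=o_p(n^{-1/2})$.*

*Then*
$$\sqrt n(\hat\Psi^a-\Psi^a)=\mathbb G_n\{H^*-\gamma\Psi^a(1-S)\}+o_p(1).\tag{4}$$
*In particular, when the nuisance limits are the true functions,*
$$\sqrt n(\hat\Psi^a-\Psi^a)\rightsquigarrow N\{0,\operatorname{Var}(\varphi^{\mathrm{eff}})\}.$$

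The proof is in Appendix B. The conditions of WS imply (i)–(iv): they require almost sure convergence in (ii), and require each of the six products in $\rho_n$ to be $O_p(n^{-\nu})$ for some $\nu>1/2$.

**Remark 2.** The statement makes two conventions explicit. The first is that the efficient variance refers to correct nuisance limits; (4) covers other limits as well. The second is Assumption 7. WS write lower bounds of this kind in their Corollary 4, but not in their Theorem 4. Appendix C shows that the conclusion of their theorem can fail if either convention is simply omitted.

**Remark 3.** The bound on $g_1$ serves only to transfer the error of $\hat g_1$ from the trial to the target study. It is unnecessary if $\Delta_g$ is read as $\|\hat g_0-g_0\|+\|\hat g_1-g_1\|$. For continuous $L$ or $M$, Appendix B applies with densities in place of mass functions, provided $g_s$ and $\hat g_s$ are also uniformly bounded above.

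## 5. Discussion

The proof separates the roles of the nuisance functions. The four probabilities enter only through one use of Bayes' rule and one Lipschitz bound. The true regressions enter only through the fact that their residuals have conditional mean zero. No regression of an estimated quantity, such as $E(\hat T_1\mid L,A=a,S=1)$, is ever analysed.

The three robustness patterns of WS can also be read from the bias formula (7). It vanishes when both weights are correct, when both regressions are correct, or when $T_1$ and $W_2$ are correct.

## Appendix A. Proof of Theorem 1

Fix $l$ with $p(l\mid S=0)>0$. Assumptions 4, 3 and 1, in that order, give
$$P(M^a=m\mid l,S=0)=P(M^a=m\mid l,S=1)=P(M^a=m\mid l,a,S=1)=p(m\mid l,a,S=1).$$
The conditioning events have positive probability by Assumption 5(i).

Fix $m$ for which this value is positive, so that $p(m\mid l,S=0)>0$ by Assumption 5(ii). Let $\kappa$ be the common law in Assumption 2. Taking $b=a$ and averaging over $b'$ shows that $Y^a$ has law $\kappa$ given $(M^a=m,l,S=0)$. Taking $b'=b$, using consistency and averaging over $b$ shows that $Y$ has law $\kappa$ given $(M=m,l,S=0)$.

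Thus the three factors of $Q$ are the successive conditional laws of $L$, $M^a$ and $Y^a$ given $S=0$. ∎

## Appendix B. Proof of Theorem 2

We use the following result (van der Vaart, 1998, Lemma 19.24). If random functions $\hat u_n$ take values in a $P$-Donsker class and $\|\hat u_n-u\|=o_p(1)$ for some $u\in L_2(P)$, then $\mathbb G_n(\hat u_n-u)=o_p(1)$. Throughout, we may discard events whose probability tends to zero.

**Step 1: Each weight turns $P$ into $\pi Q$.** Let $k=p(m\mid l,a,S=1)$, which equals $fg_1/e$ by Bayes' rule. Then
$$\pi Q(l,m)=p(l)\,h_0\,k
=\underbrace{p(l)\,h_0\,g_0}_{P(S=0,\,l,\,m)}\cdot\frac{fg_1}{eg_0}
=\underbrace{p(l)\,h_1\,e\,k}_{P(S=1,\,A=a,\,l,\,m)}\cdot\frac{h_0}{eh_1}.$$
Moreover, $Q$ shares with the target study both the law of $L$ and the law of $Y$ given $(L,M)$. Hence
$$P(W_ju)=\pi\,Qu\tag{5}$$
for every $Q$-integrable $u$ that is a function of $(L,M,Y)$ if $j=1$, of $(L,M)$ if $j=2$, or of $L$ if $j=3$.

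**Step 2: The residuals telescope.** Put
$$\hat r_1=Y-\hat T_1,\qquad\hat r_2=\hat T_1-\hat T_2,\qquad\hat r_3=\hat T_2-\Psi^a,$$
and define $r_1,r_2$ likewise without hats. The $\hat r_j$ sum to $Y-\Psi^a$, so (5) and (1) give
$$\sum_{j=1}^3P(W_j\hat r_j)=\pi\,Q(Y-\Psi^a)=0.\tag{6}$$
Therefore
$$B:=\sum_{j=1}^3P(\hat W_j\hat r_j)=\sum_{j=1}^2P\{(\hat W_j-W_j)\hat r_j\}=\sum_{j=1}^2P\{(\hat W_j-W_j)(\hat r_j-r_j)\}.\tag{7}$$
The first equality subtracts (6) and uses $\hat W_3=W_3$. The second is the definition of $T_1$ and $T_2$: for bounded $v$, the residual $r_1$ is orthogonal to $(1-S)v(L,M)$, and $r_2$ is orthogonal to $S\,I(A=a)v(L)$.

The map $(x,y,z,w)\mapsto xy/(zw)$ is Lipschitz on $[0,1]^2\times[\epsilon,1]^2$. Also $\|\hat g_1-g_1\|\le\Delta_g/\epsilon$, because $P(S=1\mid L,M)\ge h_1g_1\ge\epsilon^2$. So, for a constant $C$ depending only on $\epsilon$,
$$\|\hat W_1-W_1\|\le C(\Delta_e+\Delta_f+\Delta_g),\qquad\|\hat W_2-W_2\|\le C(\Delta_e+\Delta_h).$$
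Since $\|\hat r_1-r_1\|=\Delta_1$ and $\|\hat r_2-r_2\|\le\Delta_1+\Delta_2$, the Cauchy–Schwarz inequality and (iv) give
$$|B|\le2C\rho_n=o_p(n^{-1/2}).$$

**Step 3: The limit.** The function
$$\hat H-\hat\gamma\Psi^a(1-S)=\hat\gamma\sum_{j=1}^3\hat W_j\hat r_j$$
has sample mean $\hat\Psi^a-\Psi^a$, by (3) and the definition of $\hat\gamma$. Its $P$-mean is $\hat\gamma B$. Thus, exactly,
$$\sqrt n(\hat\Psi^a-\Psi^a)=\mathbb G_n\hat H-\hat\gamma\Psi^a\,\mathbb G_n(1-S)+\sqrt n\,\hat\gamma B.$$
By (i)–(iii) and the cited lemma, $\mathbb G_n\hat H=\mathbb G_nH^*+o_p(1)$. Since $\hat\gamma\to\gamma$ in probability and $\mathbb G_n(1-S)=O_p(1)$, this proves (4).

When the limits are the true functions, $H^*=H$. The function in (4) is then $\varphi^{\mathrm{eff}}$ by (2), and the central limit theorem completes the proof. ∎

## Appendix C. The two conventions cannot be omitted

In both examples $A$ is binary, $M^b=M$ and $Y^b=Y$ for all $b$, the outcome space is $[0,1]$, and the link is the logit. Assumptions 1–6 hold. Formulas for the estimates hold almost surely for all large $n$.

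**Example 1 (Incorrect limits).** Let $L$ be constant, let $S,A,M$ be independent Bernoulli$(1/2)$ variables, and let $Y=M$. Use the true values $e=f=g_s=h_s=1/2$, and take both initial regressions to be the constant $1/2$. Targeting makes $\hat T_1$, $\hat T_2$ and $\hat\Psi^a$ all equal to the mean of $Y$ in the target sample.

Assumption 7 holds and $\rho_n=0$. Conditions (i)–(iii) hold because $\hat H$ converges almost surely on a finite sample space. The asymptotic variance of $\hat\Psi^a$ is $1/2$. However, $\varphi^{\mathrm{eff}}=4S\,I(A=a)(M-1/2)$ has variance $1$.

**Example 2 (No uniform positivity).** Let $S$ be Bernoulli$(1/2)$ and independent of $L$, where $P(L\ge l)=l^{-1/2}$ for $l=1,2,\dots$. Let $M$ be constant and $e(l)=f(l)=2^{-l}$. Let $Y=\tau(L)$ for a nonconstant $\tau$ with values in $[1/4,1/2]$. Then $T_1=T_2=\tau$ and $\varphi^{\mathrm{eff}}=2(1-S)(\tau-\Psi^a)$.

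Use the true $g_s$ and $h_s$, and set $\hat e=\hat f=\max(e,1/n)$. Take the initial fits of $T_1$ and $T_2$ to be $\tau$ and $\tau+I(L\ge n)/4$. The probability that some trial subject has $A=a$ and $L\ge n$ is at most $n2^{-n}$, which is summable. So both intercept shifts are eventually zero, and
$$\hat H=\hat\gamma\left\{(1-S)\tau+\tfrac14(1-S)I(L\ge n)-\tfrac14u_n\right\},\qquad u_n=nS\,I(A=a,\,L\ge n).$$

Every nuisance estimate is consistent. Since $\|u_n\|^2\le n^22^{-n}$, we have $\|\hat H-H\|\to0$ almost surely, and $H$ is bounded. This gives (ii) and (iii). Condition (iv) holds because $\rho_n=\Delta_2\Delta_e\le1/n$.

Condition (i) follows from three standard facts (van der Vaart and Wellner, 1996, Sections 2.6, 2.10 and 2.13):

- Indicators of a nested sequence of sets form a Donsker class.
- A sequence with $\sum_n\|u_n\|^2<\infty$ is a Donsker class.
- Sums and bounded scalar multiples of $L_2$-bounded Donsker classes are Donsker.

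Nevertheless,
$$\sqrt n(\hat\Psi^a-\Psi^a)=\tfrac12\hat\gamma\,\mathbb G_n\varphi^{\mathrm{eff}}+\tfrac14\hat\gamma\,\sqrt n\,\mathbb P_n\{(1-S)I(L\ge n)\}.$$
The variable $\sqrt n\,\mathbb P_n\{(1-S)I(L\ge n)\}$ has mean $1/2$ and variance at most $n^{-1/2}$, and $\hat\gamma\to2$. The limit law is therefore $N\{1/4,\operatorname{Var}(\varphi^{\mathrm{eff}})\}$, which is not centred.
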